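# Error entropy sets the onset of barren plateaus for nearly known random scramblers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holmes *et al.* showed that every variational ansatz meets a barren plateau when its target is drawn from a unitary 2-design, and concluded that learning a scrambler requires prior information. We determine how much is required for deep random circuits. The target is a known $n$-qubit circuit in which $M=\Theta(n^a)$ angles carry small, independent, unknown errors. It consists of 2-design layers (with $a>2$) or of one-dimensional brickwork (with $a>5$). For bounded costs that call the target once per run, with a reference system of dimension $r\le2^n$, there is a sharp transition when the entropy of the error patterns crosses $n+\log_2 r$ bits. Any constant factor above this value, every such cost has gradient variance $\exp[-\Omega(n/\log n)]$, although the error per gate tends to zero. Any constant factor below it, polynomially many two-outcome measurements learn the target. These measurements need not be computationally efficient. For 2-design layers we also find the exact exponent of the largest cost variance, and a cost on which gradient descent converges below the threshold.

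---

***Introduction.*** A scrambler hides local information in many-body correlations, and the standard ways of recovering that information rely on a model of the dynamics [1,2]. One might try to obtain the model by tuning a parameterized circuit against a cost measured on the scrambler.

The obstacle is the barren plateau [3]. Holmes *et al.* [4] proved that a target drawn from a 2-design gives gradient variance $O(2^{-n})$ for any ansatz, and Ref. [5] found a similar obstruction to learning local properties. Both results concern a learner who knows almost nothing about the target. Reference [4] leaves open what further information would achieve, and suggests dividing the evolution into short steps.

A common form of prior information is an approximate value for every gate. For a fixed loss with $M$ parameters, general warm-start guarantees reach a radius of order $M^{-1/2}$ [6,7], while flatness has been proved on patches of constant radius for restricted circuit families [7]. Flatness of one loss does not settle the matter, because a learner who knows the circuit can design a better loss. Indeed, scrambling gives different small errors distinguishable signatures, which has been used for sensing and benchmarking [8,9].

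In this paper we optimize over all bounded costs that call the target once per run. For two families of deep random circuits, we show that trainability is lost when the uncertainty per angle passes $\epsilon_c$, where
$$\epsilon_c^2=(1+o(1))\,\frac{3\,(n+\log_2 r)}{M\log_2(M/n)}\tag{1}$$
and $r$ is the dimension of the reference system in the training data. The no-go theorem of Ref. [4] thus extends, at the nearly exponential rate $\exp[-\Omega(n/\log n)]$, to a shrinking neighbourhood of a single known circuit. It cannot be extended to a neighbourhood that is smaller by any constant factor.

***Preliminaries.*** In the Hayden–Preskill experiment [1], suppose that Bob has a blueprint of the black hole with slightly wrong couplings. With $d=2^n$, the true evolution is
$$V(x)=e^{-ix_MG_M}W_M\cdots e^{-ix_1G_1}W_1 .\tag{2}$$
The unitaries $W_j$ and the non-identity Pauli strings $G_j$ are known. The offsets $x_j$ are unknown, independent and uniform on $[-\epsilon,\epsilon]$. We take $M=\Theta(n^a)$ for a fixed $a$ and consider two blueprints.

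- **Design model** ($a>2$). The $W_j$ are drawn independently from unitary 2-designs.
- **Brickwork model** ($a>5$). An even number of qubits lie on a line. Each time step applies two staggered layers of independent Haar-random two-qubit gates, followed by a rotation $e^{-ix_j\sigma^z}$ on every qubit.

An *experiment* is a function
$$f(V)=\langle\psi|(V^\dagger\otimes 1)H(V\otimes 1)|\psi\rangle,\qquad H=H^\dagger,\quad\|H\|\le1,$$
where $|\psi\rangle$ is a state of the system $S$ and a reference $R$ of dimension $r$, with $1\le r\le d$. Let $\bar f$ be the Haar average of $f$. Our central quantity is
$$\Delta_r=\sup_f\ \mathbb E_x\big[(f(V(x))-\bar f)^2\big].\tag{3}$$
The supremum is taken after the blueprint is drawn, so both $\psi$ and $H$ may be tailored to it. Every experiment has variance at most $\Delta_r$.

This covers the general cost of Ref. [4],
$$C(\theta,V)=\sum_i q_i\,\mathrm{Tr}\big[H_i\,(\mathcal E_\theta\otimes\mathrm{id}_R)(V|\psi_i\rangle\langle\psi_i|V^\dagger)\big].\tag{4}$$
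Here $(q_i)$ is a probability distribution and $\|H_i\|\le1$. The ansatz channel $\mathcal E_\theta$ may add or discard qubits. Each parameter enters through one gate, whose generator has norm at most one.

To quantify Bob's ignorance, define the evolved generators $X_j=(W_j\cdots W_1)^\dagger G_j(W_j\cdots W_1)$. Then
$$V(x)=V(0)\,(\cos x_M-i\sin x_M\,X_M)\cdots(\cos x_1-i\sin x_1\,X_1).\tag{5}$$
Expanding the product gives a superposition of error patterns. Each $X_j$ occurs with average probability $p=\mathbb E\sin^2x_j\approx\epsilon^2/3$. We set
$$\lambda=Mp,\qquad w=\frac{\ln(dr)}{\ln(1/p)},\qquad s=\frac\lambda w .$$
So $\lambda$ is the mean number of errors, and there are roughly $dr$ patterns with $w$ errors.

The patterns have Shannon entropy $(1+o(1))\,s\,(n+\log_2r)$ bits. By "fix $s$" we mean that $\epsilon$ is chosen so that $\lambda/w$ tends to a positive constant $s$. In that case $w=\Theta(n/\log n)$ and $(\epsilon/\epsilon_c)^2\to s$.

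***Main results.*** We begin with the no-go theorem. The results of this section are proved in Appendix B.

**Theorem 1.** *In either model, suppose that $w\le\lambda=O(n)$. With probability $1-o(1)$ over the blueprint,*
$$\Delta_r\le 24\cdot2^{-n}+\exp\big[-2w\,(s-1-\ln s)+o(\lambda)\big].\tag{6}$$

For fixed $s>1$ the bound is $\exp[-\Omega(n/\log n)]$. For $n/2\le\lambda=O(n)$ it is $O(2^{-n})$, the scaling found in Ref. [4] for a full 2-design.

Near the threshold, the target ensemble is far from a design in the relative-error sense considered in Ref. [4]. Indeed,
$$\mathbb E_x|d^{-1}\mathrm{Tr}\,V(0)^\dagger V(x)|^2\ge(\mathbb E\cos x_1)^{2M}=2^{-o(n)},$$
whereas the Haar value is $4^{-n}$.

**Corollary 2.** *In either model, fix $s>1$. With probability $1-o(1)$ over the blueprint, $\Delta_r=\exp[-\Omega(n/\log n)]$ and the following hold.*

*(i) Every cost of the form (4) has $\mathrm{Var}_x[\partial_{\theta_k}C]\le4\Delta_r$, for every $k$ and every fixed $\theta$.*

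*(ii) Suppose a learner performs $N$ adaptively chosen runs and keeps only their outcomes. Each run calls $V(x)$ once, uses a reference of dimension at most $r$, and has at most $Q$ outcomes. Then the unitary that the learner outputs has expected average gate fidelity at most $2^{-n}+(NQ+1)\sqrt{\Delta_r}$ with $V(x)$.*

The next result shows that the threshold is optimal.

**Theorem 3.** *In either model, fix $s<1$. With probability $1-o(1)$ over the blueprint, the following hold.*

*(i) Some experiment has $\mathrm{Var}_xf\ge\epsilon^2$.*

*(ii) A learner as in Corollary 2, with $Q=2$ and $N=\mathrm{poly}(n)$, finds angles $\hat x$ such that $V(\hat x)$ has average gate fidelity $1-o(1)$ with $V(x)$. It succeeds with probability $1-o(1)$ over $x$ and the outcomes.*

*(iii) In the design model, this learner can be gradient descent from $\theta=0$ on a single cost of the form (4). With probability $1-o(1)$ over $x$, that cost satisfies*
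$$\sup_\theta\Big|C(\theta,V(x))-\frac1{2M}\sum_{j=1}^M\sin^2(\theta_j-x_j)\Big|\le e^{-\Omega(n/\log n)}.\tag{7}$$

Equation (7) is the landscape of $M$ uncoupled qubits, although the error-free pattern has weight only about $e^{-\lambda}$. The measurements in Theorem 3 contain a decoder for the error pattern. They depend only on the blueprint, but we do not claim that they have small circuits.

For the design model, the rate in Theorem 1 is also optimal.

**Theorem 4.** *In the design model, fix $s\ge1$. With probability $1-o(1)$ over the blueprint,*
$$\sup_f\mathrm{Var}_xf=\exp\big[-2w\,(s-1-\ln s)+o(w)\big].$$

The decoders follow the random-coding ideas behind the hashing bound [10] and decoupling [1]. The proof of Theorem 1 borrows a principle from cutoff on Ramanujan graphs [11]: histories with few steps are improbable, and histories with many steps are mixed in $L^2$. Here the histories are coherent, and two copies of the circuit share the same unknown angles. We separate the two kinds of history by bounding one generating polynomial on two circles, in two different norms.

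***Extension to non-random scramblers.*** Reference [4] motivates its 2-design assumption by the decay of out-of-time-ordered correlators (OTOCs). Our method can start from such correlators directly. Divide the gates into consecutive windows of length $L$. Call a blueprint *$(L,\beta)$-scrambling* if, in every complete window and for every traceless $Z$,
$$\Big|\frac1L\sum_j\mathrm{Tr}[Z^\dagger X_jZX_j]\Big|\le\beta\,\mathrm{Tr}[Z^\dagger Z],\qquad\Big\|\frac1L\sum_jX_j\otimes X_j\Big\|\le\beta .\tag{8}$$
The first condition bounds a time-averaged OTOC, and says that the window is a quantum expander [12]. The second bounds the corresponding correlation between two forward copies.

**Proposition 5.** *Consider any sequence of $(L,\beta)$-scrambling blueprints with $\beta\to0$ and $pL\to0$. Put $w_\beta=\ln(dr)/[2\ln(1/\beta)]$, and suppose that $\lambda\ge w_\beta\to\infty$. Then Eq. (6) holds with $w_\beta$ in place of $w$ and $\lambda/w_\beta$ in place of $s$.*

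The proof is in Appendix C. We do not prove a converse at this level of generality.

***Discussion.*** In these models, Bob can train with polynomially many runs when the likely error patterns fit into the Hilbert space that he measures, and he cannot when they overflow it.

Entangled training data are known to reduce the number of training states needed [13]. Our results show that they can also decide trainability. If the entropy is $cn$ with $1<c<2$, maximally entangled data allow learning from polynomially many two-outcome runs. Data without a reference require $\exp[\Omega(n/\log n)]$ such runs.

The brickwork learner also realizes the time-slicing proposal of Ref. [4]. Below the threshold, Bob can approximately extract the Choi state of a short stretch of the evolution from one call to the whole circuit.

The limit on readout in Corollary 2(ii) is needed, since unrestricted measurements learn polynomial-size circuits from polynomially many queries [14]. We leave open whether efficiently measurable costs can approach Eq. (1), whether the restrictions on $a$ can be relaxed, and whether Theorem 4 holds for brickwork circuits.

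---

# Supplementary Material

## Appendix A: Preliminaries

**Notation.** Throughout, $n$ is large. We write $\mathrm{tr}=\mathrm{Tr}/d$, and $|U\rangle\!\rangle$ for the normalized Choi vector of $U$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_q$. For a superoperator, $\|\cdot\|$ is its norm on Hilbert–Schmidt space and $\|\cdot\|_\diamond$ is its diamond norm. For a random matrix, $|||A|||_q=(\mathbb E\|A\|_q^q)^{1/q}$.

**Matrix martingales.** Let $q\ge2$. If $\mathbb E[A'\mid A]=0$, then by [15] and [16, Proposition 4.3],
$$|||A+A'|||_q^2\le|||A|||_q^2+(q-1)|||A'|||_q^2 .\tag{A1}$$
For matrix martingale differences $A_i$, the noncommutative Burkholder inequality [17] gives
$$\Big|\Big|\Big|\sum_iA_i\Big|\Big|\Big|_q\le C_q\Big[\Big|\Big|\Big|\sum_i\mathbb E_{i-1}A_i^\dagger A_i\Big|\Big|\Big|_{q/2}^{1/2}+\Big|\Big|\Big|\sum_i\mathbb E_{i-1}A_iA_i^\dagger\Big|\Big|\Big|_{q/2}^{1/2}+\Big(\sum_i|||A_i|||_q^q\Big)^{1/q}\Big].\tag{A2}$$
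Here and below, $C_q$ denotes a constant that depends only on $q$.

**Slabs.** For $t$ brickwork time steps, the moment operator $\mathbb E[W^{\otimes2}\otimes\bar W^{\otimes2}]$ is within $O(\gamma^t)$ of its Haar value in operator norm, for an absolute constant $\gamma<1$ [18,19].

In the brickwork model we divide the circuit into *slabs* of $\Theta(n)$ time steps, long enough to make this error at most $d^{-10}$. A slab contains $B=\Theta(n^2)$ rotations. In the design model a slab is one gate, and $B=1$. Distinct slabs are independent.

When $\lambda=O(n)$ we have $p=O(n^{1-a})$. Hence, in both models,
$$B^2p=n^{-\Omega(1)},\qquad nBp=n^{-\Omega(1)}.\tag{A3}$$

**Useful estimates.** Within any slab,
$$\sum_{j,j'}\mathbb E\,|\mathrm{tr}\,X_jX_{j'}|^2=O(B).\tag{A4}$$
This is trivial when $B=1$. In the brickwork model, distinct generators in the same time step are orthogonal. For generators $t$ steps apart, the trace vanishes unless their qubits are within distance $2t$, and its mean square is at most $(d^2-1)^{-1}+O(\gamma^t)$. Summing over $t$ gives (A4).

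Next, let $\psi$ have $r$ equal Schmidt coefficients, and let $W$ be the product of the known gates of a slab. Fix unitaries $U,U'$ and a traceless $A$ with $\|A\|_2^2\le d$, all acting on $S$. Then
$$\mathbb E_W\,|\langle\psi|U'W^\dagger AWU|\psi\rangle|^2\le\frac2{dr}.\tag{A5}$$
Indeed, the amplitude is $\mathrm{Tr}[W^\dagger AW\,U\rho_SU']$, and $\|\rho_S\|_2^2=1/r$. By Schur orthogonality its Haar mean square is at most $d/[(d^2-1)r]$. Using a slab instead adds at most $d^{-9}/r$.

## Appendix B: Proofs of the main results

### 1. Proof of Theorem 1

Fix an experiment, absorb $V(0)$ into $H$, and put $\rho=|\psi\rangle\langle\psi|$. Subtracting $\bar f$ replaces $H$ by $H_0=H-1\otimes\mathrm{Tr}_SH/d$. This operator satisfies
$$\mathrm{Tr}_SH_0=0,\qquad\|H_0\|\le2,\qquad\|H_0\|_2^2\le dr.$$

We work with two copies of $S$, and write $F$ for their swap. Let $\Pi$ be the Hilbert–Schmidt projector onto
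$$\mathcal T=\{Z:\ \mathrm{Tr}_1Z=\mathrm{Tr}_2Z=\mathrm{Tr}_1FZ=\mathrm{Tr}_2FZ=0\}.$$
It commutes with conjugation by every $U\otimes U$. All superoperators act trivially on the two references.

**Lemma 6.** *For $d\ge32$, $\|(1-\Pi)(H_0\otimes H_0)\|\le24/d$.*

*Proof.* For $i=1,2$, define $E_i(Z)=1_i\otimes\mathrm{Tr}_iZ/d$ and $E_{i+2}(Z)=FE_i(FZ)$. These four maps are orthogonal projectors, and each contracts the operator norm. The maps
$$P=E_1+E_2-E_1E_2,\qquad P'=E_3+E_4-E_3E_4$$
are also orthogonal projectors, and $\mathcal T=\ker P\cap\ker P'$.

If $A$ acts trivially on one copy of $S$, then either partial trace of $FA$ equals $A$, up to relabelling the copies. So a product of one of $E_1,E_2$ with one of $E_3,E_4$, in either order, multiplies operator norms by at most $1/d$. Hence $PP'$ and $P'P$ multiply them by at most $9/d$.

Take $Z=H_0\otimes H_0$, so that $PZ=0$. Each $\mathrm{Tr}_iFZ$ is a product of two copies of $H_0$, which gives $\|P'Z\|\le12/d$. The series
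$$Z'=P'Z-PP'Z+P'PP'Z-\cdots$$
therefore converges, and $\|Z'\|\le24/d$. Its terms lie in $\mathcal T^\perp$. By telescoping, $PZ'=0$ and $P'Z'=P'Z$. Thus $Z-Z'\in\mathcal T$, and $Z'=(1-\Pi)Z$. ∎

We now define the generating polynomial. Put $J_j=X_j\otimes1+1\otimes X_j$ and
$$\mathcal K_j(Z)=J_jZJ_j-\{X_j\otimes X_j,Z\}.$$
Let $\mathcal Q_j$ be conjugation by $X_j\otimes X_j$. Averaging two copies of $e^{-ix_jX_j}$ over $x_j$ gives the channel
$$(1-2p+\kappa)\,\mathrm{id}+(p-\kappa)\mathcal K_j+\kappa\mathcal Q_j,\qquad\kappa=\mathbb E\sin^4x_j=O(p^2).$$
This channel and $\mathcal Q_j$ commute with $\Pi$, so $\mathcal K_j$ does too. In both superoperator norms, $\mathcal K_j$ has norm at most $6$.

Group the gates into windows of length $L$, where $pL\le1/2$. We may assume that $L$ divides $M$: condition on the leftover angles and absorb those gates into $H$. This preserves $\bar f$ and changes $\lambda$ by at most $1/2$.

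Let $\mathcal K^{(b)}$ be the sum of the $\mathcal K_j$ in window $b$. The averaged channel of that window is $\Phi_b(1)$, where
$$\Phi_b(u)=(1-2pL)\,\mathrm{id}+up\,\mathcal K^{(b)}+\mathcal R_b .\tag{B1}$$
The remainder $\mathcal R_b$ does not depend on $u$, commutes with $\Pi$, and is $O(p^2L^2)$ in both norms. Let $\Phi(u)=\Phi_{M/L}(u)\cdots\Phi_1(u)$. Let $\Gamma(\Lambda)$ be the average of $\|\Phi(u)\Pi\|$ over the circle $|u|=\Lambda$.

**Lemma 7.** *Suppose that $\|\sum_jX_j\otimes X_j\|\le\beta L$ in every window. For all $0<t\le1$, $\Lambda\ge2$ and integers $m\ge0$,*
$$\Delta_r\le\frac{24}d+5(m+1)\,t^{-m}e^{-2\lambda(1-t)+O(\lambda\beta+\lambda pL)}+dr\,\Gamma(\Lambda)\,\Lambda^{-m}.\tag{B2}$$

*Proof.* Set $\hat H=\Pi(H_0\otimes H_0)$. Then $\|\hat H\|\le5$ by Lemma 6, and $\|\hat H\|_2\le dr$. Consider the polynomial
$$g(u)=\mathrm{Tr}\big[\hat H^\dagger\,\Phi(u)(\rho\otimes\rho)\big]=\sum_ig_iu^i .$$
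Lemma 6 gives $\mathbb E_x(f-\bar f)^2\le24/d+|g(1)|$.

The completely positive map $Z\mapsto\sum_jJ_jZJ_j$ of a window has diamond norm $\|\sum_jJ_j^2\|\le(2+2\beta)L$. Hence $\|\mathcal K^{(b)}\|_\diamond\le(2+4\beta)L$. For $|u|=t$, it follows that
$$|g(u)|\le5\,e^{-2\lambda(1-t)+O(\lambda\beta+\lambda pL)}.$$
Cauchy's estimate then bounds $\sum_{i\le m}|g_i|$ by the second term of (B2).

Cauchy–Schwarz gives $|g(u)|\le dr\,\|\Phi(u)\Pi\|$. Cauchy's estimate on $|u|=\Lambda$ therefore gives $|g_i|\le dr\,\Gamma(\Lambda)\Lambda^{-i}$. Summing over $i>m$ gives the third term. ∎

It remains to bound $\beta$ and $\Gamma$. Regard $Z$ as a tensor with two row indices and two column indices. Then $Z\in\mathcal T$ says that all four contractions of a row index with a column index vanish.

The map $\mathcal K_j$ has six terms, one for each pair of indices. On $\mathcal T$, up to a sign and complex conjugation, each term acts on its pair as one of two operators $Y_j$:

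- $X_j\otimes X_j$ on $\mathbb C^d\otimes\mathbb C^d$;
- $X_j\otimes\bar X_j$, restricted to the orthogonal complement of the maximally entangled vector.

**Lemma 8.** *In either model, let a window consist of whole slabs. Let $\Sigma=\sum_jY_j$ over the window, for either choice of $Y_j$. Then:*

*(a) $\|\mathbb E[\Sigma\mid\text{earlier windows}]\|\le B+2L/d$.*

*(b) With probability $1-O(2^{-n})$, $\|\Sigma\|=O(\sqrt{nBL}+L/d)$.*

*(c) If the matrix $Z$ is determined by the earlier windows and $q\ge2$, then*
$$|||(\Sigma\otimes1)Z|||_q\le C_q\,(\sqrt L+BL^{1/q}+L/d)\,|||Z|||_q .$$

*Proof.* Number the slabs of the window $1,\dots,L/B$. Let $D_i$ be the sum of the $Y_j$ in slab $i$. Let $\mathcal F_i$ contain all gates up to the end of slab $i$, so that $\mathcal F_0$ contains the earlier windows.

For $i\ge2$, averaging over slab $i-1$ twirls $D_i$ by $W\otimes W$ or $W\otimes\bar W$. Each of these twirls is within $d^{-10}$ of the Haar twirl on Hilbert–Schmidt space, since its moment operator is that of Appendix A with permuted factors, up to an adjoint. The Haar twirl returns a scalar on each irreducible component. These components have dimension $d(d\pm1)/2$ or $d^2-1$.

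For $Y_j$, the scalars have modulus at most $1/(d-1)$. For $D_i^2\ge0$, they are at most
$$4d^{-2}\,\mathrm{Tr}D_i^2\le4\sum_{j,j'}|\mathrm{tr}X_jX_{j'}|^2 .$$
With (A4), this gives
$$\|\mathbb E[D_i\mid\mathcal F_{i-2}]\|\le2B/d,\qquad\|\mathbb E[D_i^2\mid\mathcal F_{i-2}]\|=O(B).$$

Put $\tilde D_i=D_i-\mathbb E[D_i\mid\mathcal F_{i-2}]$. Then $\|\Sigma-\sum_{i\ge2}\tilde D_i\|\le B+2L/d$, which proves (a).

The even terms $\tilde D_i$ form a martingale difference sequence bounded by $2B$, and so do the odd terms. By (A1) with $q=n$, each of the two sums has $|||\cdot|||_n=O(\sqrt{nBL})$. Markov's inequality proves (b).

For (c), apply (A2) to $A_i=(\tilde D_i\otimes1)Z$, separately for each parity. The first term of (A2) is $O(\sqrt L)\,|||Z|||_q$, and the third is at most $2BL^{1/q}|||Z|||_q$.

For the second term, consider the map
$$A\mapsto\mathbb E[(\tilde D_i\otimes1)A(\tilde D_i\otimes1)\mid\mathcal F_{i-2}].$$
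It is completely positive and self-adjoint, and it sends the identity to an operator of norm $O(B)$. So its norm is $O(B)$ for the Schatten indices $\infty$ and $1$, and by interpolation for $q/2$. Applying it to $ZZ^\dagger$ and summing over $i$ bounds the second term by $O(\sqrt L)\,|||Z|||_q$. ∎

*Proof of Theorem 1.* The hypothesis $w\le\lambda=O(n)$ implies $\lambda=\Omega(n/\log n)$ and $p=n^{1-a+o(1)}$. Choose $L$ to be a multiple of $B$, with
$$L=\Theta\Big(\frac1{p\ln n}\Big),\qquad\Lambda=\frac1{\sqrt p\,\ln n}.$$
Then $pL\to0$. By (A3), Lemma 8(b) and a union bound, Lemma 7 applies with $\beta=o(1)$, with probability $1-o(1)$.

Fix a constant $q$ so large that $BL^{1/q}\le\sqrt L$, which (A3) allows. For $|u|=\Lambda$, let $Z_b=\Phi_b(u)\cdots\Phi_1(u)\Pi$. This is a matrix of size $d^4$ with range in $\mathcal T$.

Following the method of Ref. [16], split $\mathcal K^{(b)}$ into its conditional mean and a fluctuation, and apply (A1). Lemma 8(a) and (c) give
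$$|||Z_b|||_q\le\Big\{\Big[\big(1-2pL+6\Lambda p(B+2L/d)\big)^2+C_q\Lambda^2p^2L\Big]^{1/2}+O(p^2L^2)\Big\}\,|||Z_{b-1}|||_q .$$
We have $\Lambda B/L=O(B\sqrt p)\to0$, $\Lambda/d\to0$ and $\Lambda^2p\to0$. The factor in braces is therefore $1-2pL+o(pL)$. Since $|||Z_0|||_q\le d^{4/q}$,
$$\mathbb E\,\Gamma(\Lambda)\le d^{4/q}e^{-2\lambda+o(\lambda)}.$$
As $\lambda=O(n)$, Markov's inequality gives $\Gamma(\Lambda)\le d^{5/q}e^{-2\lambda}$ with probability $1-o(1)$.

In (B2), take $t=1/s$ and
$$m=\big\lceil\ln(d^{1+5/q}r)/\ln\Lambda\big\rceil\le2w(1+6/q).$$
The third term is at most $e^{-2\lambda}$, which is at most $\exp[-2w(s-1-\ln s)]$. Since $w\ln s\le\lambda$, the second term is at most
$$\exp[-2w(s-1-\ln s)+12\lambda/q+o(\lambda)].$$
The constant $q$ can be arbitrarily large, which proves (6). ∎

### 2. Proof of Corollary 2

The estimate on $\Delta_r$ is Theorem 1. Differentiating (4) replaces each observable by a commutator of norm at most $2$. So $\partial_{\theta_k}C$ is twice a convex combination of experiments, which gives (i).

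For (ii) we use the hybrid argument familiar from statistical-query lower bounds (see, e.g., [20]). Compare the real runs with null runs, in which every call uses a fresh Haar unitary.

Given a history $h$, the probability of the next outcome $y$ is a convex combination of experiments, which we denote $f_{h,y}$. For fixed $x$, the total variation distance between the two transcripts is at most
$$\sum_{i=1}^N\mathbb E_h\sum_y|f_{h,y}(V(x))-\bar f_{h,y}|,$$
where $h$ is the null history before run $i$. This history is independent of $x$. The expected distance is therefore at most $NQ\sqrt{\Delta_r}$.

In the null runs, the output $\hat U$ is independent of $x$. Its average gate fidelity is an average of the experiments $|\langle\psi|\hat U^\dagger V|\psi\rangle|^2$, each of which has Haar mean $1/d$. Its expectation is thus at most $1/d+\sqrt{\Delta_r}$. Adding the two bounds proves (ii). ∎

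### 3. Proof of Theorems 3 and 4 in the design model

We first set up notation for both models. Let $\psi$ have $r$ equal Schmidt coefficients. For a pattern $\alpha\in\{0,1\}^M$, put
$$X_\alpha=X_M^{\alpha_M}\cdots X_1^{\alpha_1},\qquad v_\alpha=V(0)X_\alpha\psi,\qquad p_\alpha=p^{|\alpha|}(1-p)^{M-|\alpha|}.$$
Let $\varphi_x=\bigotimes_j(\cos x_j|0\rangle-i\sin x_j|1\rangle)$. Equation (5) says that $V(x)\psi=\sum_\alpha\varphi_x(\alpha)v_\alpha$. The $x_j$ are independent and symmetric, so any vectors $y_\alpha$ satisfy
$$\mathbb E_x\Big\|\sum_\alpha\varphi_x(\alpha)y_\alpha\Big\|^2=\sum_\alpha p_\alpha\|y_\alpha\|^2 .\tag{B3}$$

Fix $\delta\in(0,1)$, and set $k=\lfloor(1-\delta)w\rfloor$. Call a pattern *light* if $|\alpha|\le k$. For fixed $s$ we have $M/k=O(1/p)$. The number $K\le(eM/k)^k$ of light patterns therefore satisfies
$$K/(dr)\le d^{-\delta+o(1)}.\tag{B4}$$
If $s<1$, we choose $\delta<1-s$. The Chernoff bound then shows that the other patterns have total probability $e^{-\Omega(w)}$. Let $\varphi_x^{\le k}$ be the projection of $\varphi_x$ onto the light patterns.

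**Lemma 9.** *In the design model with $s$ fixed, with probability $1-o(1)$ there is a contraction $T$, independent of $x$, such that*
$$\mathbb E_x\|TV(x)\psi-\varphi_x^{\le k}\|^2\le d^{-\delta/2}.$$

*Proof.* Let $\alpha\ne\alpha'$, and let $j$ be the last position at which they differ. The later factors cancel in $X_{\alpha'}^\dagger X_\alpha$. What remains is $X_j$ between two unitaries determined by $W_1,\dots,W_{j-1}$. By (A5), $\mathbb E|\langle v_{\alpha'}|v_\alpha\rangle|^2\le2/(dr)$.

Define
$$A=\sum_{\alpha\text{ light}}|\alpha\rangle\langle v_\alpha|,\qquad\mathcal G=AA^\dagger,\qquad T=\max(1,\mathcal G)^{-1/2}A.$$
Then $TT^\dagger\le1$. If $\alpha$ is not light, $\|Tv_\alpha\|\le\|Av_\alpha\|$.

If $\alpha$ is light, $Tv_\alpha=\min(\mathcal G,\mathcal G^{1/2})|\alpha\rangle$. Since $|\min(z,\sqrt z)-1|\le|z-1|$ for $z\ge0$, we get
$$\|Tv_\alpha-|\alpha\rangle\|\le\|(\mathcal G-1)|\alpha\rangle\|.$$

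In both cases the squared error is at most the sum of $|\langle v_{\alpha'}|v_\alpha\rangle|^2$ over light $\alpha'\ne\alpha$. This sum has mean at most $2K/(dr)$. Equations (B3) and (B4) and Markov's inequality complete the proof. ∎

*Proof of Theorem 4 and Theorem 3(i).* Let $f$ be the experiment with $H=T^\dagger\sigma_1^yT$. By Lemma 9, it is within $2d^{-\delta/4}$ in root mean square of
$$f^*(x)=\langle\varphi_x^{\le k}|\sigma_1^y|\varphi_x^{\le k}\rangle=-\sin(2x_1)\,\pi(x_2,\dots,x_M).$$
Here $\pi$ is the probability that qubits $2,\dots,M$ of $\varphi_x$ contain at most $k-1$ ones. Hence
$$\mathrm{Var}f^*\ge\mathbb E\sin^2(2x_1)\cdot\Pr[\mathrm{Bin}(M-1,p)\le k-1]^2 .$$
The first factor is $(4/3-o(1))\epsilon^2$. For $s<1$ the probability tends to one, which proves Theorem 3(i).

For $s\ge1$, Stirling's formula gives
$$\Pr[\mathrm{Bin}(M-1,p)=k-1]=\exp[-\lambda+k+k\ln(\lambda/k)+o(w)].$$
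The error $2d^{-\delta/4}$ is negligible because $w=o(n)$. Letting $\delta\to0$ gives the lower bound in Theorem 4. Theorem 1 gives the upper bound. ∎

*Proof of Theorem 3(ii) and (iii).* For $s<1$, Lemma 9 and Markov's inequality show that
$$\|TV(x)\psi-\varphi_x\|\le\eta=e^{-\Omega(w)}$$
with probability $1-o(1)$ over $x$.

Let the ansatz append $M$ qubits in the state $\varphi_\theta$. Measure
$$H=T^\dagger\Big[\frac1{2M}\sum_j(1-\mathrm{SWAP}_j)\Big]T,$$
where $\mathrm{SWAP}_j$ exchanges the $j$th output qubit of $T$ with the $j$th appended qubit. Then $0\le H\le1$.

Replacing $TV(x)\psi$ by $\varphi_x$ changes the cost by at most $2\eta$, and yields $\frac1{2M}\sum_j\sin^2(\theta_j-x_j)$. This proves (7). The same replacement in the derivative gives
$$M\,\partial_{\theta_j}C=\tfrac12\sin 2(\theta_j-x_j)+O(\eta).$$

Each derivative is the difference of the costs at $\theta_j\pm\pi/4$. By Hoeffding's inequality, polynomially many measurements of $\{H,1-H\}$ estimate every $M\partial_{\theta_j}C$ to accuracy $1/(nM)$, with exponentially small failure probability.

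A gradient step of size $M$ then maps $z=\theta_j-x_j$ to $z-\frac12\sin2z+O(1/(nM))$. For $|z|\le1/2$ we have $|z-\frac12\sin2z|\le|z|/2$. Starting from $\theta=0$, after $O(\log n)$ steps every $|\theta_j-x_j|$ is $O(1/(nM))$. Thus $\|V(\theta)-V(x)\|=O(1/n)$. ∎

### 4. Proof of Theorem 3 in the brickwork model

Errors at nearby gates are no longer nearly orthogonal, so we decode intervals of gates. Let $I$ be an interval that starts after gate $2B$. Its *buffers* are the $2B$ gates on each side of it, cut off at the end of the circuit if necessary. Every complete buffer contains a whole slab.

Let $x'$ be $x$ with the buffer angles set to zero. Split Eq. (5) as
$$V(x')=V(0)\,U_+(x)\,U_I(x)\,U_-(x),$$
where the three factors collect the rotations after, inside and before $I$.

**Lemma 10.** *In the brickwork model, fix $s<1$. With probability $1-o(1)$, every such interval has a contraction $T_I$, independent of $x$, with*
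$$\mathbb E_x\big\|T_IV(x')\psi-|U_+(x)\rangle\!\rangle\otimes|U_I(x)\rangle\!\rangle\otimes U_-(x)\psi\big\|^2\le e^{-\Omega(w)}.$$

*Proof.* We use only patterns that vanish on the buffers, and let $p_\alpha$ be the product distribution on the remaining gates. Write $X_\alpha=X_\alpha^+X_\alpha^IX_\alpha^-$, and define
$$v_\alpha^0=|X_\alpha^+\rangle\!\rangle\otimes|X_\alpha^I\rangle\!\rangle\otimes X_\alpha^-\psi.$$

In $\langle v_{\alpha'}|v_\alpha\rangle$, replace $X_{\alpha'}^{+\dagger}X_\alpha^+$ by its normalized trace. The discarded traceless part is conjugated by a slab of the later buffer, and no other factor depends on that slab. By (A5), the mean square change is at most $2/(dr)$. If the later buffer is incomplete, then $X_\alpha^+=1$ and nothing changes.

Next replace $X_{\alpha'}^{I\dagger}X_\alpha^I$ by its normalized trace, using the earlier buffer in the same way. The result is $\langle v^0_{\alpha'}|v^0_\alpha\rangle$. Therefore
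$$\mathbb E\,\big|\langle v_{\alpha'}|v_\alpha\rangle-\langle v^0_{\alpha'}|v^0_\alpha\rangle\big|^2\le8/(dr).$$

Let $A$ and $A_0$ have columns $\sqrt{p_\alpha}\,v_\alpha$ and $\sqrt{p_\alpha}\,v_\alpha^0$, indexed by the light patterns. Their Gram matrices satisfy
$$\mathbb E\|\mathcal G-\mathcal G_0\|_1\le\sqrt K\,\mathbb E\|\mathcal G-\mathcal G_0\|_2\le\sqrt{8K/(dr)}.$$
Since $K\le dr$, we can write $A=\Omega\,\mathcal G^{1/2}$ and $A_0=\Omega_0\mathcal G_0^{1/2}$ with isometries $\Omega,\Omega_0$. Set $T_I=\Omega_0\Omega^\dagger$. The Powers–Størmer inequality [21] gives
$$\|T_IA-A_0\|_2^2=\|\mathcal G^{1/2}-\mathcal G_0^{1/2}\|_2^2\le\|\mathcal G-\mathcal G_0\|_1 .$$

By (B3), the left side is the contribution of the light patterns to the error. The other patterns contribute $e^{-\Omega(w)}$. Equation (B4), Markov's inequality and a union bound over at most $M^2$ intervals finish the proof. ∎

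*Proof of Theorem 3(i).* Take $I=\{j\}$. Let $O$ act as $\sigma^y$ on the span of $|1\rangle\!\rangle$ and $|X_j\rangle\!\rangle$ in the middle register, and as zero on its complement. For the experiment with $H=T_I^\dagger OT_I$, Lemma 10 gives $f(V(x'))=-\sin2x_j$, up to a root mean square error $e^{-\Omega(w)}$.

Averaging over a buffer angle gives a mixture of the identity and, with probability $p$, conjugation by a Pauli operator. So the buffer average of $f(V(x))$ has the form
$$(1-\nu)f(V(x'))+\nu\tilde f,\qquad\nu\le4Bp=o(1).$$
As a function of $x_j$, $\tilde f=c_0+c_1\cos2x_j+c_2\sin2x_j$. It is bounded by one for all real $x_j$, so $|c_2|\le1$. Hence
$$|\mathbb E[f\sin2x_j]|\ge(1-2\nu)\,\mathbb E\sin^22x_j-e^{-\Omega(w)}.$$
Cauchy–Schwarz now gives $\mathrm{Var}f\ge(4/3-o(1))\epsilon^2$. ∎

*Proof of Theorem 3(ii).* Put $c=(a-5)/4$. Split the gates after the first $2B$ into $\lceil n^{1+c}\rceil$ intervals of nearly equal length. Each has $p|I|=O(n^{-c})$.

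There are at most $4B$ buffer angles, and $\mathbb E\cos x_j\ge1-p$. Thus
$$\mathbb E_x\|V(x)\psi-V(x')\psi\|^2\le2-2(1-p)^{4B}\le8Bp.$$
Let $\rho_I$ be the subnormalized state of the middle register of $T_IV(x)\psi$. By Lemma 10, its expected trace distance from the projector onto $|U_I(x)\rangle\!\rangle$ is $O(\sqrt{Bp})$.

Choose a constant integer $\ell$ with $c\ell/2\ge2+c$. Let $\mathcal L_I$ be the span of the Choi vectors of the patterns inside $I$ with fewer than $\ell$ errors. This subspace is known and has polynomial dimension. By (B3), the mean square distance of $|U_I(x)\rangle\!\rangle$ from it is at most $(p|I|)^\ell=O(n^{-4-2c})$.

The learner estimates the compression of $\rho_I$ to $\mathcal L_I$ entry by entry. It uses two-outcome measurements $(1\pm T_I^\dagger OT_I)/2$, with Hermitian $O$ of norm at most one. Polynomially many runs give trace-norm error $n^{-2-c}$ for all intervals, with probability $1-o(1)$.

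The learner then picks angles $\hat x$ in $I$ whose Choi projector is closest to the estimate, and sets the first $2B$ angles to zero. Outside the event that estimation fails, the triangle inequality shows that each interval contributes expected trace distance $O(\sqrt{Bp}+n^{-2-c})$.

The distance $\min_\phi\|U-e^{i\phi}U'\|_2/\sqrt d$ is subadditive under products, and is at most the trace-norm distance between the Choi projectors. The first $2B$ gates contribute $O(\sqrt{Bp})$ to it in expectation. The expected total for $V(\hat x)$ and $V(x)$ is therefore
$$O\big(n^{1+c}\sqrt{Bp}+n^{-1}\big)=O\big(n^{c+(5-a)/2}+n^{-1}\big)=o(1).$$
By Markov's inequality, the average gate fidelity is $1-o(1)$ with probability $1-o(1)$. ∎

## Appendix C: Extension of the no-go theorem to non-random scramblers

*Proof of Proposition 5.* The map $Z\mapsto L^{-1}\sum_jX_jZX_j$ is self-adjoint and preserves traceless matrices. So Eq. (8) says that $\|\sum_jY_j\|\le\beta L$ for both choices of $Y_j$. It follows that $\|\mathcal K^{(b)}\Pi\|\le6\beta L$ in every window.

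Take $\Lambda=1/[\beta\ln(1/\beta)]$. Equation (B1) gives
$$\Gamma(\Lambda)\le\exp[-2\lambda+6\Lambda\beta\lambda+O(\lambda pL)]=e^{-2\lambda+o(\lambda)}.$$
Lemma 7 uses no randomness in the blueprint. Apply it with $t=w_\beta/\lambda$ and
$$m=\lceil\ln(dr)/\ln\Lambda\rceil=(2+o(1))\,w_\beta .$$
The last two terms of (B2) are then each at most
$$\exp\big[-2\big(\lambda-w_\beta-w_\beta\ln(\lambda/w_\beta)\big)+o(\lambda)\big],$$
which is the claimed bound. ∎
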